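\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\tn}[1]{\lvert#1\rvert_{\TT}}
\newcommand{\Tn}[1]{\lVert#1\rVert_{\TT}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}


\begin{document}

\title[Maximal Robustness of Discrete Random Matrices]{Maximal Robustness against Erasures of Bernoulli and Other Discrete Random Matrices}
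\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we determine when a random matrix with entries from a finite set of integers survives the largest possible number of arbitrary row erasures. If the set has $q$ elements and $m\le(q-\delta)n$, then with high probability every $n$ rows of a random $m\times n$ matrix are linearly independent. No matrix over the same set has this property when $m\ge(q+\delta)n$ and $n$ is large. For Bernoulli matrices, the known failure at erasure ratio $1/2$ is therefore the only obstruction. The proof rests on a new singularity estimate: apart from dependencies among boundedly many rows or columns, a random $n\times n$ matrix is singular with probability at most $q^{-2n+o(n)}$. As a consequence, a Bernoulli matrix is singular with probability $2n(n-1)2^{-n}+O(n^4(3/8)^n)$, which gives the conjectured asymptotic formula.
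\end{abstract}

\maketitle

\section{Introduction and Motivations}

In this paper we study how many rows of a discrete random matrix can be erased, by an adversary who knows the matrix, before the remaining rows fail to determine a signal.

We fix a finite set $\cS\subset\Z$ with $q:=|\cS|\ge2$. A \emph{random matrix} will always have independent entries that are uniformly distributed on $\cS$. The choice $\cS=\{-1,1\}$ gives the Bernoulli matrices. For an $m\times n$ matrix $A$ and $T\subseteq\{1,\ldots,m\}$, the submatrix formed by the rows indexed by $T$ is denoted by $A_T$, so that $T^c$ is the set of erased rows. A signal $x\in\R^n$ cannot in general be recovered from fewer than $n$ entries of $Ax$. The best that one can ask for is therefore
\begin{equation}\label{eq:spark}
\det A_T\ne0\qquad\text{for all } T\subseteq\{1,\ldots,m\}\text{ with }|T|=n.
\end{equation}
A matrix satisfying \eqref{eq:spark} is called \emph{maximally robust against erasures}. Equivalently, its rows form a full spark frame \cite{ACM}, or its columns generate a maximum distance separable code over $\R$. The corresponding erasure ratio is $\beta=1-n/m$. When more rows survive, one also asks for constants $0<\theta\le\omega$, independent of the dimensions, such that
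\begin{equation}\label{eq:norm}
\theta\|x\|^2\le\tfrac1m\|A_Tx\|^2\le\omega\|x\|^2\qquad\text{for all }x\in\R^n\text{ and }|T^c|\le\beta m.
\end{equation}

Gaussian matrices satisfy \eqref{eq:spark} almost surely. Wang \cite{W} showed that they satisfy \eqref{eq:norm} for erasure ratios arbitrarily close to $1$. Han and Xu \cite{HX}, extending \cite{VX}, found the orders of the optimal norm bounds for Gaussian matrices under erasure and obtained the strong restricted isometry property for every $\beta<1$. They also pointed out that Bernoulli matrices behave differently: one of the two vectors $(1,\pm1,0,\ldots,0)^\tp$ is orthogonal to at least half of the rows, so robustness is lost at $\beta=1/2$. The same barrier appears in the work of Fickus and Mixon \cite{FM}. Han and Xu left the study of non-Gaussian matrices open. It is natural to ask whether such very sparse vectors are the only reason why discrete matrices are less robust than Gaussian ones. This leads to two problems.

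\begin{enumerate}[{\bf Problem} 1:]
\item What is the largest $m$ for which a random $m\times n$ matrix, or any $m\times n$ matrix with entries in $\cS$, satisfies \eqref{eq:spark}?
\item For which values of $\beta$ and $n/m$ does a random matrix satisfy \eqref{eq:norm}?
\end{enumerate}

Let us recall what is known about Problem~1 and why it is difficult. For $\cS=\{-k,\ldots,k\}$ it is the extremal problem of integer sparse recovery studied by Fukshansky, Needell and Sudakov \cite{FNS} and by Konyagin and Sudakov \cite{KS}. For instance, matrices with entries in $\{-1,0,1\}$ and $m\approx1.2938n$ are obtained in \cite{FNS}. The method is a union bound over the $\binom mn$ square submatrices, so it depends on the probability that a square random matrix is singular. For Bernoulli matrices, after the work in \cite{Komlos,KKS,TV,BVW}, Tikhomirov \cite{Tik} proved that this probability is $2^{-n+o(n)}$. Jain, Sah and Sawhney \cite{JSS} obtained $q^{-n+o(n)}$ for general $\cS$. With these estimates the union bound reaches $m\approx1.2938n$ for $q=2$ and $m\approx qn/e$ for large $q$. The exponent cannot be improved, because two columns coincide with probability $q^{-n}$. To go further, one has to remove such events and estimate the much smaller probability that remains. Related questions, with a margin in the dimensions that grows with $n$, are studied in \cite{FLM,FSSZ}.

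Our first result solves Problem~1 asymptotically.

\begin{theo}\label{thm:main}
\begin{enumerate}[{\rm(i)}]
\item For every $\delta>0$ there exists $c>0$ such that, for all sufficiently large $n$ and $n\le m\le(q-\delta)n$, a random $m\times n$ matrix satisfies \eqref{eq:spark} with probability at least $1-e^{-cn}$.
\item If $n>q$ and $m>q(n-1)^2/(n-q)$, then no $m\times n$ matrix with entries in $\cS$ satisfies \eqref{eq:spark}.
\end{enumerate}
\end{theo}

Thus the critical erasure ratio is $1-1/q$, and random matrices are asymptotically optimal among all matrices over $\cS$. Item (ii) is the averaging argument behind the Plotkin bound of coding theory. Item (i) follows from the next result, which doubles the exponent in the singularity estimates of \cite{Tik,JSS} once short dependencies are removed.

\begin{theo}\label{thm:sing}
There exists $s_0\in\N$, depending only on $\cS$, such that a random $n\times n$ matrix $A$ satisfies
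\[
\PP\left\{\begin{array}{l}\det A=0,\text{ while every $s_0$ rows and}\\
\text{every $s_0$ columns of $A$ are linearly independent}\end{array}\right\}\le q^{-2n+o(n)}.
\]
\end{theo}

Since $\binom{2n}{n}=4^{n-o(n)}$, the full exponent in Theorem~\ref{thm:sing} is used in the Bernoulli case of Theorem~\ref{thm:main}.

A long-standing conjecture (see \cite{KKS,AD,JSS}) states that an $n\times n$ Bernoulli matrix is singular with probability $(1+o(1))2n^22^{-n}$, the main cause being two rows or two columns that agree up to sign. The analogous statement is proved in \cite{JSS} for finitely supported distributions that are not uniform on their support, which excludes the Bernoulli case. We know of no earlier proof of the following consequence of Theorem~\ref{thm:sing}.

\begin{coro}\label{cor:bern}
An $n\times n$ Bernoulli matrix $A$ satisfies
\[
\PP\{\det A=0\}=2n(n-1)2^{-n}+O\big(n^4(3/8)^n\big).
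\]
\end{coro}

Theorem~\ref{thm:main} also has consequences for sparse recovery and phase retrieval. The number $2n-1$ in item (ii) below is the smallest possible for any real matrix \cite{BCE}.

\begin{coro}\label{cor:rec}
\begin{enumerate}[{\rm(i)}]
\item The largest $m$ for which some $2s\times m$ matrix with entries in $\cS$ is injective on the $s$-sparse vectors of $\R^m$ is $(2q+o(1))s$ as $s\to\infty$.
\item Let $q\ge3$, for example $\cS=\{-1,0,1\}$, and let $A$ be a random $(2n-1)\times n$ matrix with $n$ large. With probability at least $1-e^{-cn}$, every $x\in\R^n$ is determined up to sign by the absolute values of the entries of $Ax$.
\end{enumerate}
\end{coro}

We now turn to Problem~2. For sparse signals, Lu \cite{Lu} proved the strong restricted isometry property of Bernoulli matrices for $\beta<1/2$. For arbitrary signals we have the following result. It is much easier than Theorem~\ref{thm:main}, and its proof is a standard use of the decomposition of the sphere in \cite{RV}. We include it to show that the two problems have the same threshold.

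\begin{theo}\label{thm:norm}
Assume that the elements of $\cS$ sum to zero. Let $0<\beta<1-1/q$ and $\delta>0$. There exist $\theta,\omega,c>0$ such that, for all sufficiently large $m$ and $n\le(1-\beta-\delta)m$, a random $m\times n$ matrix satisfies \eqref{eq:norm} with probability at least $1-e^{-cm}$. If instead $\beta>1-1/q$ and $n$ is large, then no matrix with entries in $\cS$ satisfies \eqref{eq:norm} with $\theta>0$.
\end{theo}

Let us explain where the two factors $q^{-n}$ in Theorem~\ref{thm:sing} come from. Suppose that $A$ has rank $n-1$ and that $y^\tp A=0$, where $y\in\Z^n$ has coprime entries. Remove the row $i$ for which $|y_i|$ is largest, and call the remaining matrix $B$. The removed row has to lie in the row space of $B$, which gives the usual factor $q^{-n+o(n)}$. In addition, the rows of $B$ are dependent modulo the exponentially large integer $y_i$. This is a property of $B$ alone, and we prove that it has probability at most $q^{-n+o(n)}$ as well.

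For this purpose we need a sharp anti-concentration estimate for kernel vectors modulo every integer at once. Our argument follows Tikhomirov's inversion of randomness and his choice of a threshold scale \cite{Tik}. Theorem~\ref{thm:generic} is a variant of his averaging theorem, with a different proof and with an exceptional set small enough to absorb losses of size $n^{O(n)}$. The idea of restricting large moduli to the divisors of a minor and then exposing a further column is taken from Nguyen and Wood \cite{NW}.

The argument is arithmetic and concerns exact singularity. In the setting of Theorem~\ref{thm:main} it gives only the lower bound $n^{-O(n)}$ for the smallest singular values of the matrices $A_T$. We do not know whether the Gaussian order $e^{-O(n)}$ holds throughout this range.

The paper is organized as follows. Section~\ref{sec:aux} contains notation and four lemmas. In Section~\ref{sec:conc} we prove the anti-concentration estimates. In Section~\ref{sec:sing} we estimate the probability of a dependency modulo a large integer and prove Theorem~\ref{thm:sing}. Theorems~\ref{thm:main} and~\ref{thm:norm} are proved in Section~\ref{sec:erase}, and the corollaries in Section~\ref{sec:cor}.

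\section{Auxiliary Results}\label{sec:aux}

From now on $n$ is sufficiently large. The letters $C,c$ denote positive constants that may change from line to line. These constants and all $o(n)$ terms depend only on $\cS$ and on parameters that have been fixed, such as $\epsilon$. The numerical exponents are chosen for convenience.

Put $a_*:=\max_{a\in\cS}|a|$, and let $\Delta$ be the least common multiple of the positive differences of elements of $\cS$. An integer vector is \emph{primitive} if the greatest common divisor of its entries is $1$. Let $\TT:=\R/\Z$, let $\tn{t}$ be the distance from $t$ to $\Z$, and put $\Tn{\xi}^2:=\sum_j\tn{\xi_j}^2$ for $\xi\in\TT^n$. The order of $\xi$ in the group $\TT^n$ is $\ord\xi$, and $\xi_I$ is its restriction to a set $I$ of coordinates. Integer vectors and matrices act on $\TT^n$ in the natural way.

Let $w$ be uniformly distributed on $\cS^n$. For $\xi\in\TT^n$ and $N\in\N$, define
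\[
\rho(\xi):=\max_{t\in\TT}\PP\{\ip w\xi=t\},\qquad
Q_N(\xi):=\sup_{t\in\TT}\PP\{\tn{\ip w\xi-t}\le1/N\}.
\]
For $x\in\Z^n$, put $\rho_\Z(x):=\max_{t\in\Z}\PP\{\ip wx=t\}$. Then $\rho(\xi)\le Q_N(\xi)$ and $\rho_\Z(x)\le\rho(x/N)$.

We partition $\TT^n$ into $(nN)^n$ half-open cubes of side $1/(nN)$, called \emph{$N$-cells}. If $\xi$ and $\xi'$ lie in the same $N$-cell, then
\begin{equation}\label{eq:cell}
\tn{\ip w\xi-\ip w{\xi'}}\le a_*/N\quad\text{for all }w\in\cS^n,\qquad Q_N(\xi')\le(a_*+1)Q_N(\xi).
\end{equation}
Finally, let $\varphi(t):=\E e^{2\pi iw_1t}$. Since $\tn{\Delta t}\le\Delta\tn{(a-a')t}$ for distinct $a,a'\in\cS$, there exists $c_0>0$ such that
\begin{equation}\label{eq:char}
1-|\varphi(t)|^2=\frac2{q^2}\sum_{a,a'\in\cS}\sin^2\big(\pi(a-a')t\big)\ge c_0\tn{\Delta t}^2.
\end{equation}

\begin{lem}\label{lem:hit}
Let $d,u\in\N$, let $F\subseteq\TT$ have Lebesgue measure $|F|$, and let $\xi$ be uniformly distributed on $\TT^d$. The probability that $\ip v\xi\in F$ for at least $q^u$ vectors $v\in\cS^d$ is at most $(q^d|F|)^u$.
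\end{lem}

\begin{proof}
A linear subspace of dimension $u-1$ is parametrized by $u-1$ of the coordinates, so it contains at most $q^{u-1}$ points of $\cS^d$ (cf.\ \cite{Odl}). Hence any $q^u$ points of $\cS^d$ include linearly independent vectors $v_1,\ldots,v_u$. For such vectors the homomorphism $\xi\mapsto(\ip{v_i}\xi)_{i\le u}$ maps $\TT^d$ onto $\TT^u$, so its value is uniformly distributed. A union bound over at most $q^{du}$ tuples proves the claim.
\end{proof}

The next lemma is a standard Fourier estimate of the type used by Hal\'asz \cite{Hal}.

\begin{lem}\label{lem:LO}
There exists $C_1$, depending only on $\cS$, such that $\rho(\xi)\le1/r+C_1/\sqrt s$ whenever $\Delta\xi_j$ has finite order at least $r$ for $s$ indices $j$.
\end{lem}

\begin{proof}
By conditioning on the other entries of $w$, we may assume that $\xi$ has only these $s$ coordinates. Let $D:=\ord\xi$. Fourier inversion, H\"older's inequality and \eqref{eq:char} give
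\[
\rho(\xi)\le\frac1D\sum_{k=1}^D\prod_{j=1}^s|\varphi(k\xi_j)|
\le\max_j\frac1D\sum_{k=1}^De^{-c_0s\tn{k\Delta\xi_j}^2/2}
\le\frac1r+\int_\R e^{-c_0st^2/2}\,dt,
\]
because $k\Delta\xi_j$ runs uniformly over a subgroup of $\TT$ of order at least $r$.
\end{proof}

\begin{lem}\label{lem:sparse}
Let $X$ be a random matrix with $n$ columns and at least $n-1$ rows. With probability at least $1-q^{-n+o(n)}$, there is no $\xi\in\TT^n$ with at most $n^{0.9}$ nonzero coordinates such that
\[
\max_j\tn{\Delta\xi_j}\ge n^{-2}\qquad\text{and}\qquad\max_i\tn{(X\xi)_i}\le n^{-3}.
\]
\end{lem}

\begin{proof}
Given such a point $\xi$, round its nonzero coordinates to multiples of $n^{-4}$. The result $\xi'$ is one of $e^{o(n)}$ points. It satisfies $\tn{(X\xi')_i}\le2n^{-3}$ for all $i$, and $\tn{\Delta\xi'_j}\ge n^{-2}/2$ for some $j$. The latter implies $\tn{(a-a')\xi'_j}>4n^{-3}$ for distinct $a,a'\in\cS$. Thus, given the other entries of row $i$, at most one value of its $j$th entry gives $\tn{(X\xi')_i}\le2n^{-3}$. Each $\xi'$ therefore contributes probability at most $q^{-(n-1)}$.
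\end{proof}

\begin{lem}\label{lem:div}
Uniformly over integers $1\le D\le(a_*n)^n$, the number of positive divisors of $D$ that are either prime or at most $q^{2n}$ is at most $e^{o(n)}$.
\end{lem}

\begin{proof}
The number $D$ has at most $Cn\ln n$ prime divisors. For fixed $0<\sigma<1$, the number of its divisors up to $q^{2n}$ is at most
\[
q^{2\sigma n}\sum_{d\mid D}d^{-\sigma}\le q^{2\sigma n}\prod_{p\mid D}(1-p^{-\sigma})^{-1}\le q^{2\sigma n}\exp\big(C_\sigma(n\ln n)^{1-\sigma}\big).
\]
Since $\sigma$ is arbitrary, the claim follows.
\end{proof}

\section{Anti-concentration for Kernel Vectors of Random Matrices}\label{sec:conc}

In this section we fix $0<\epsilon<1$. We first bound $Q_N(\xi)$ for all $\xi$ outside a very small set. We then apply the bound to the kernel of a random matrix, first in $\Z^n$ and then in $\TT^n$.

\subsection{An upper bound for $Q_N(\xi)$}

With $C_0:=20(a_*+1)$, define
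\begin{align*}
\cK_N(\xi)&:=\{k\in\Z\;:\;|k|\le N,\ \Tn{k\Delta\xi}^2\le n^{0.8}\},\\
\cE_N&:=\{\xi\in\TT^n\;:\;Q_N(\xi)>C_0|\cK_N(\xi)|/N\}.
\end{align*}

\begin{theo}\label{thm:generic}
For every integer $1\le N\le q^{(1-\epsilon)n}$, the set $\cE_N$ meets at most $N^n\exp(-n^{1.1})$ of the $N$-cells.
\end{theo}

\begin{proof}
Put $u:=\lceil n^{0.6}\rceil$ and $\Lambda:=q^{2u+1}$. Let $J$ consist of the last $\lceil n^{0.7}\rceil$ indices, and let $I_0$ be its complement. Let $\xi$ be uniformly distributed on $\TT^n$. We claim that, with probability at least $1-\exp(-cn^{1.2})$,
\begin{equation}\label{eq:goal}
Q_N(\xi)\le20|\cM|/N,\qquad\text{where }\cM:=\{|k|<N\;:\;\Tn{k\Delta\xi_{I_0}}^2\le n^{0.8}/8\}.
\end{equation}
This implies the theorem. Indeed, if $\xi'$ lies in the same $N$-cell as $\xi$ and $k\in\cM$, then
\[
\Tn{k\Delta\xi'}\le(n^{0.8}/8+|J|/4)^{1/2}+\Delta/\sqrt n\le n^{0.4},
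\]
so $\cM\subseteq\cK_N(\xi')$. By \eqref{eq:cell}, a cell containing a point that satisfies \eqref{eq:goal} is disjoint from $\cE_N$. Hence at most $(nN)^n\exp(-cn^{1.2})$ cells meet $\cE_N$.

To prove the claim, consider the Fej\'er kernel
\[
K(t):=\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)e^{2\pi ikt}=\frac1N\Big(\frac{\sin\pi Nt}{\sin\pi t}\Big)^2,
\]
and put $f_I(t):=\E_wK(t-\ip{w_I}{\xi_I})$ for $I\subseteq\{1,\ldots,n\}$. We have $K(t)\ge4N/\pi^2$ for $\tn t\le1/(2N)$, and $0\le K(t)\le\min(N,1/(4N\tn t^2))$ for all $t$. Splitting $\TT$ into arcs of length $1/N$ and using $\int f_I=1$, we obtain
\begin{equation}\label{eq:fejer}
\tfrac15NQ_N(\xi_I)\le\|f_I\|_\infty\le2NQ_N(\xi_I),\qquad\|f_I\|_2^2\le\|f_I\|_\infty\le N.
\end{equation}

\emph{Step 1: a rough bound.} With probability at least $1-\exp(-cn^{1.2})$,
\begin{equation}\label{eq:rough}
\|f_I\|_\infty\le2\Lambda\qquad\text{for all }I\subseteq I_0\text{ with }|I|\ge(1-\epsilon)n.
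\end{equation}
This is trivial if $N<q^{u+1}$. Otherwise put $d:=\lfloor\log_qN\rfloor-u$, so that $1\le d\le(1-\epsilon)n$. Apply Lemma~\ref{lem:hit} to every subset of $I_0$ of size $d$ and to each of the $N$ arcs $[j/N,(j+3)/N]$. Every arc of length $2/N$ lies in one of these. Thus, except with probability $2^nN(3q^{-u})^u\le\exp(-cn^{1.2})$, every such subset $I$ satisfies $Q_N(\xi_I)\le q^{u-d}\le\Lambda/N$. Enlarging $I$ cannot increase $Q_N(\xi_I)$, so \eqref{eq:rough} follows from \eqref{eq:fejer}. We now fix $\xi_{I_0}$ satisfying \eqref{eq:rough}.

\emph{Step 2: the function $f_{I_0}$ is rarely large.} Let $\gamma:=n^{-0.05}$, and form a random set $I\subseteq I_0$ by deleting each index independently with probability $\gamma$. Then
\[
\PP\{|I|<(1-\epsilon)n\}\le2^n\gamma^{\epsilon n/2}\le1/N,
\]
and hence $\E_I\|f_I\|_2^2\le3\Lambda$. For a given $k$, write $\sigma_j:=1-|\varphi(k\xi_j)|^2$. From the inequality $1-\sigma_j\le(1-\gamma\sigma_j)(1-(1-\gamma)\sigma_j)$ and \eqref{eq:char}, we get
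\[
\prod_{j\in I_0}|\varphi(k\xi_j)|^2\le\exp\big(-c_0\gamma\Tn{k\Delta\xi_{I_0}}^2\big)\,\E_I\prod_{j\in I}|\varphi(k\xi_j)|^2.
\]
Let $g$ be the part of the Fourier series of $f_{I_0}$ with frequencies outside $\cM$. Multiplying the last inequality by $(1-|k|/N)^2$ and summing over these frequencies gives
\[
\|g\|_2^2\le3\Lambda\exp(-c_0n^{0.75}/8)\le\exp(-cn^{0.75}).
\]
Since $\|f_{I_0}-g\|_\infty\le|\cM|$, the set $F:=\{t: f_{I_0}(t)>|\cM|+1\}$ has measure at most $\exp(-cn^{0.75})$.

\emph{Step 3: averaging over $J$.} The function $f:=f_{\{1,\ldots,n\}}$ satisfies
\[
f(t)=q^{-|J|}\sum_{v\in\cS^J}f_{I_0}(t-\ip v{\xi_J}).
\]
For each of $7N^2$ equally spaced points $t$, apply Lemma~\ref{lem:hit} to $\xi_J$ and the set $t-F$. Except with probability $7N^2(q^{|J|}|F|)^u\le\exp(-cn^{1.35})$, at each of these points fewer than $q^u$ of the arguments $t-\ip v{\xi_J}$ lie in $F$. In that case
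\[
f(t)\le|\cM|+1+2\Lambda q^{u-|J|}\le|\cM|+2
\]
at all these points. As $\|f'\|_\infty\le2\pi N^2$ and $0\in\cM$, we conclude that $\|f\|_\infty\le|\cM|+3\le4|\cM|$. By \eqref{eq:fejer}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{An estimate for kernel vectors in $\Z^n$}

The next result is essentially known from the method of \cite{Tik,JSS}. It follows quickly from Theorem~\ref{thm:generic}.

\begin{theo}\label{thm:integer}
Fix a prime $\ell\nmid\Delta$, and let $A$ be a random $n\times n$ matrix. With probability at least $1-n^{-cn}$, every $x\in\Z^n$ that satisfies $Ax=0$ and has more than $n^{0.9}$ entries not divisible by $\ell$ satisfies
\[
\rho_\Z(x)\le Cq^{-(1-\epsilon)n}.
\]
\end{theo}

\begin{proof}
We consider only vectors $x$ with more than $n^{0.9}$ entries not divisible by $\ell$. Let $N$ range over the powers of $\ell$ up to $q^{(1-\epsilon)n}$. Call $N$ \emph{regular} for $x$ if $x/N\notin\cE_N$ and $\cK_N(x/N)=\{-N,0,N\}$. This depends only on $x$ modulo $N$, and it implies $\rho(x/N)\le3C_0/N$. The value $N=1$ is always regular. If every $N$ is regular for $x$, then the largest one gives the desired bound.

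Now fix $N>1$, and consider the classes $x$ modulo $N$ for which $N$ is the first value that is not regular. Since $N/\ell$ is regular, each of them satisfies
\begin{equation}\label{eq:survive}
\PP\{Ax\equiv0\ (\mathrm{mod}\ N)\}\le(3C_0\ell/N)^n.
\end{equation}
We count these classes. Distinct classes give points $x/N$ in distinct $N$-cells, so by Theorem~\ref{thm:generic} at most $N^n\exp(-n^{1.1})$ of them have $x/N\in\cE_N$.

For each of the others there is $k\in\cK_N(x/N)$ with $0<|k|<N$. If $\ell\mid k$, then $k/\ell\in\cK_{N/\ell}(\ell x/N)$, contradicting the regularity of $N/\ell$. Thus $k\Delta$ is invertible modulo $N$, and $x$ is determined by $k$ and $z:=k\Delta x \bmod N$. The vector $z$ has more than $n^{0.9}$ nonzero entries, while $\Tn{z/N}^2\le n^{0.8}$. This forces $N>n^{0.05}$. Moreover, at least $3n/4$ entries satisfy $\tn{z_j/N}\le2n^{-0.1}$, and the proportion of residues with this property is at most $4n^{-0.1}+1/N\le2n^{-0.05}$. Altogether the number of classes is at most
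\[
N^n\exp(-n^{1.1})+2N\cdot2^n(2n^{-0.05})^{3n/4}N^n\le n^{-0.03n}N^n.
\]
Multiplying by \eqref{eq:survive} and summing over the $O(n)$ values of $N$ completes the proof.
\end{proof}

\subsection{An estimate for kernel vectors in $\TT^n$}

We say that $\xi\in\TT^n$ is \emph{$N$-spread} if, for every integer $1\le k\le nN$, more than $n^{0.9}$ indices $j$ satisfy $\tn{k\Delta\xi_j}>n^{-5}$. In this subsection we put $L:=n^{10000}$.

\begin{lem}\label{lem:major}
Let $1\le N\le q^n$ be an integer. At most $(N/(Ln^8))^n$ of the $N$-cells contain an $N$-spread point $\xi$ with $|\cK_N(\xi)|\ge L/C_0$.
\end{lem}

\begin{proof}
Put $h:=\lfloor n^{0.01}\rfloor$, $H:=\lfloor n^{0.03}\rfloor$, $\alpha:=n^{-0.04}$ and $r_0:=2\cdot10^6$. Let $\xi$ be as in the statement. Choose $k_1,\ldots,k_r\in\cK_N(\xi)$, with $r\le r_0$ as large as possible, such that the $h^r$ sums $\sum_ic_ik_i$ with integers $0\le c_i<h$ are distinct. Define
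\[
U_t:=\Big\{\sum_{i=1}^rc_ik_i\;:\;c_i\in\Z,\ |c_i|\le t\Big\},\qquad
J:=\{j\;:\;\tn{k_i\Delta\xi_j}>\alpha\text{ for some }i\}.
\]
Then $|J|\le rn^{0.8}\alpha^{-2}\le n^{0.9}$. We first prove that
\begin{equation}\label{eq:growth}
|U_H|\ge Ln^{10}.
\end{equation}
If $r=r_0$, this follows from $|U_H|\ge h^{r_0}$. Suppose that $r<r_0$. By maximality, every $k\in\cK_N(\xi)$ satisfies $bk\in U_h$ for some integer $1\le b<h$. Consequently
\[
|U_h|\ge|\cK_N(\xi)|/h\ge L/n.
\]

Let $z_i\in[-\alpha,\alpha]^{J^c}$ be the real vector representing $k_i\Delta\xi_{J^c}$. For integers $|c_i|\le2H$, put $k:=\sum_ic_ik_i$ and $z:=\sum_ic_iz_i$. Then $|k|\le nN$, $\|z\|_\infty<1/2$, and $z$ represents $k\Delta\xi_{J^c}$. Hence $z=0$ if $k=0$. If $k\ne0$, then $\|z\|_\infty>n^{-5}$, because $\xi$ is $N$-spread and $|J|\le n^{0.9}$. It follows that for $t\le H$ the set
\[
Z_t:=\Big\{\sum_{i=1}^rc_iz_i\;:\;c_i\in\Z,\ |c_i|\le t\Big\}
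\]
has exactly $|U_t|$ elements and is $n^{-5}$-separated in the maximum norm. It lies in the unit ball of the span of $z_1,\ldots,z_r$. If $d$ is the dimension of this span, comparison of volumes gives $L/n\le|Z_h|\le(1+2n^5)^d\le n^{6d}$. Therefore $d\ge1666$.

After renumbering, assume that $z_1,\ldots,z_d$ span a parallelepiped of the largest $d$-dimensional volume among all choices of $d$ of the vectors $z_i$. By Cramer's rule, every $z_i$ has coordinates in $[-1,1]$ with respect to this basis. So the elements of $Z_h$ have coordinates in $[-rh,rh]$. The $h^d$ sets
\[
Z_h+3rh(b_1z_1+\cdots+b_dz_d),\qquad b_i\in\{0,\ldots,h-1\},
\]
are then pairwise disjoint. They lie in $Z_H$, since $h+3rh^2\le H$. Thus $|U_H|\ge h^dL/n\ge Ln^{10}$, which proves \eqref{eq:growth}.

Now let $V:=\{t\in\TT:\tn{k_i\Delta t}\le2\alpha\text{ for all }i\}$. For $t\in V$ and $k\in U_H$ we have $\tn{k\Delta t}\le2\alpha rH\le1/6$. Hence $|\sum_{k\in U_H}e^{2\pi ik\Delta t}|\ge|U_H|/2$ on $V$, and Parseval's identity yields
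\[
|V|\le4/|U_H|\le4/(Ln^{10}).
\]
For $j\notin J$, the $j$th side of the $N$-cell of $\xi$ is contained in $V$, because $|k_i|\Delta/(nN)\le\alpha$. The set $V$ depends only on $k_1,\ldots,k_r$. Summing over the tuples satisfying \eqref{eq:growth} and over the sets $J$, we see that the number of cells is at most
\[
r_0(2N+1)^{r_0}\,2^n(nN)^n\Big(\frac4{Ln^{10}}\Big)^{n-n^{0.9}}\le\Big(\frac{CN}{Ln^9}\Big)^n\le\Big(\frac N{Ln^8}\Big)^n.\qedhere
\]
\end{proof}

\begin{theo}\label{thm:torus}
Let $M$ be a random $n\times n$ matrix. With probability at least $1-q^{-n+o(n)}$, either $\det M=0$ or
\begin{equation}\label{eq:torus}
\rho(\xi)\le n^C\Big(\frac1{\ord\xi}+q^{-(1-\epsilon)n}\Big)\qquad\text{for all }\xi\in\TT^n\text{ with }M\xi=0.
\end{equation}
\end{theo}

\begin{proof}
Let $N$ range over the powers of $2$ up to $q^{(1-\epsilon)n}$. We first show that, with probability at least $1-n^{-n}$,
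\begin{equation}\label{eq:spread}
Q_N(\xi)\le L/N\qquad\text{for all such $N$ and all $N$-spread $\xi$ with }M\xi=0.
\end{equation}
Suppose that \eqref{eq:spread} fails for $\xi$, and take the smallest $N$ for which it does. Then $N>L$. Since $\xi$ is also $N/2$-spread, $Q_N(\xi)\le Q_{N/2}(\xi)\le2L/N$. Thus $\xi$ belongs to the deterministic set
\[
\Theta_N:=\{\xi\in\TT^n\;:\;\xi\text{ is $N$-spread and }L/N<Q_N(\xi)\le2L/N\}.
\]
A point of $\Theta_N\setminus\cE_N$ has $|\cK_N(\xi)|\ge L/C_0$. So Theorem~\ref{thm:generic} and Lemma~\ref{lem:major} bound the number of $N$-cells that meet $\Theta_N$. In each of these cells fix a point $\xi'\in\Theta_N$. If the cell contains a solution of $M\xi=0$, then $\tn{(M\xi')_i}\le a_*/N$ for every $i$ by \eqref{eq:cell}. This has probability at most $(2a_*L/N)^n$. Therefore \eqref{eq:spread} fails with probability at most
\[
\sum_N\Big(\frac{2a_*L}N\Big)^n\Big(N^n\exp(-n^{1.1})+\Big(\frac N{Ln^8}\Big)^n\Big)\le n^{-n}.
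\]

Assume now that $\det M\ne0$ and that $M$ satisfies both \eqref{eq:spread} and the conclusion of Lemma~\ref{lem:sparse}. Let $M\xi=0$, so that $\xi$ has finite order. Let $1\le k<\Delta^{-2}\ord\xi$ and put $\psi:=k\Delta\xi$. Then $M\psi=0$ and $\Delta\psi\ne0$.

Suppose that $\tn{\psi_j}>n^{-5}$ for at most $n^{0.9}$ indices. Replacing all other coordinates by zero gives a point $\psi'$ with $\tn{(M\psi')_i}\le a_*n^{-4}$ for all $i$. By Lemma~\ref{lem:sparse}, $\tn{\Delta\psi'_j}<n^{-2}$ for all $j$. Hence $\Delta\psi$ is represented by a real vector $z$ with $\|z\|_\infty<n^{-2}$. The entries of $Mz$ are integers of absolute value less than $1$. So $Mz=0$ and $z=0$, contradicting $\Delta\psi\ne0$.

It follows that $\xi$ is $N$-spread whenever $N\le n^{-2}\ord\xi$. If $\ord\xi<n^2$, then \eqref{eq:torus} is trivial. Otherwise it follows from \eqref{eq:spread}, applied with the largest power of $2$ not exceeding $\min(n^{-2}\ord\xi,\,q^{(1-\epsilon)n})$.
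\end{proof}

\section{Singularity of Square Random Matrices}\label{sec:sing}

In this section we show that the rows of a random $(n-1)\times n$ matrix are rarely dependent modulo an exponentially large integer. We then prove Theorem~\ref{thm:sing}.

\subsection{An upper bound for dependencies modulo large integers}

The following lemma will be used to decide which column is exposed last.

\begin{lem}\label{lem:zeros}
Let $B$ be a random $(n-1)\times n$ matrix and put $k_0:=\lceil n/\sqrt{\ln n}\rceil$. With probability at least $1-q^{-n+o(n)}$, the following holds. For every primitive $x\in\Z^n$ with $Bx=0$ and every prime power $r$ with $\sqrt n\le r\le q^{2n}$, fewer than $k_0$ entries of $x$ are divisible by $r$.
\end{lem}

\begin{proof}
Suppose that $B$ satisfies the conclusion of Lemma~\ref{lem:sparse}, and that the assertion fails for $x$ and for a power $r$ of a prime $p$. The point $\xi:=x/r\in\TT^n$ has order $r$, satisfies $B\xi=0$, and vanishes on a set $J$ of $k_0$ coordinates.

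We first check that $\rho(\xi)\le n^{-0.4}$. The number $r':=\ord(\Delta^2\xi)\ge r/\Delta^2>1$ is a power of $p$. Put $\psi:=(r'/p)\Delta\xi$. Then $B\psi=0$ and $\Delta\psi\ne0$. Hence some integer multiple $\psi'$ of $\psi$ satisfies $\max_j\tn{\Delta\psi'_j}\ge1/3$. By Lemma~\ref{lem:sparse}, $\psi'$, and therefore $\psi$, has more than $n^{0.9}$ nonzero coordinates. At each of them $\Delta\xi_j$ has order at least $r'$. Lemma~\ref{lem:LO} gives $\rho(\xi)\le\Delta^2/r+C_1n^{-0.45}\le n^{-0.4}$.

The rows of $B$, restricted to $J^c$ and reduced modulo $r$, generate a subgroup $G$ of $(\Z/r\Z)^{n-k_0}$. The space $G/pG$ has dimension at most $n-k_0$, and a subset of the $p$-group $G$ generates $G$ as soon as it spans $G/pG$. Hence some set $R$ of $n-k_0$ rows already generates $G$.

Now fix $r$, $J$ and $R$, and expose only the rows in $R$. Consider the points $\zeta\in\TT^n$ that are annihilated by these rows and satisfy $r\zeta=0$, $\zeta_J=0$ and $\rho(\zeta)\le n^{-0.4}$. If there is such a point, select one by a fixed rule. In the situation above such a point exists, and each of the other $k_0-1$ rows annihilates the selected point, because the rows in $R$ generate $G$. A union bound shows that this situation has probability at most
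\[
q^{2n}\,4^n\,n^{-0.4(k_0-1)}\le\exp\big(-cn\sqrt{\ln n}\big).\qedhere
\]
\end{proof}

\begin{theo}\label{thm:torsion}
Fix $0<\epsilon<1$, and let $B$ be a random $(n-1)\times n$ matrix. Then
\[
\PP\left\{\begin{array}{l}\rank B=n-1,\text{ and }B^\tp\xi=0\text{ for some}\\
\xi\in\TT^{n-1}\text{ with }\ord\xi\ge q^{(1-\epsilon)n}\end{array}\right\}\le q^{-(1-\epsilon)n+o(n)}.
\]
\end{theo}

\begin{proof}
Put $D_0:=q^{(1-\epsilon)n}$. Let $b_1,\ldots,b_n$ be the columns of $B$, and let $M_j$ be the square matrix with rows $b_l^\tp$, $l\ne j$. At a cost of $q^{-n+o(n)}$ in probability, we may restrict attention to matrices $B$ that satisfy the conclusion of Lemma~\ref{lem:zeros} and for which every $M_j$ satisfies the conclusion of Theorem~\ref{thm:torus} in dimension $n-1$.

Suppose that the event in the statement occurs. Since $B$ has full rank, $\xi$ has finite order. This order has a divisor $d\ge D_0$ that is either prime or at most $q^{2n}$. Indeed, if all its prime factors are less than $D_0$, we multiply them one at a time until the product first reaches $D_0$. A multiple of $\xi$ then has order exactly $d$.

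Let $x\in\Z^n$ be primitive with $Bx=0$. We claim that there is an index $j$ with
\begin{equation}\label{eq:gcd}
g:=\gcd(x_j,d)\le G_0:=\exp\big(\sqrt n\ln n+2k_0\ln q\big)=e^{o(n)}.
\end{equation}
If $d$ is prime, then $g=1$ for some $j$, since $x$ is primitive. Otherwise $d\le q^{2n}$. Separating the prime powers less than $\sqrt n$ and applying Lemma~\ref{lem:zeros} to the others, we get
\[
\sum_{j=1}^n\ln\gcd(x_j,d)=\sum_{p^e\mid d,\ e\ge1}(\ln p)\,\big|\{j:p^e\mid x_j\}\big|\le n\sqrt n\ln n+k_0\ln d.
\]
Now \eqref{eq:gcd} follows by averaging.

Since $g<d$, we have $x_j\ne0$, and so $\det M_j\ne0$. The kernel of $M_j$ in $\TT^{n-1}$ is a group of order $|\det M_j|\le(a_*n)^n$, and it contains an element of order $d$. Hence $d\mid\det M_j$. Let $\zeta$ be \emph{any} element of order $d$ in this kernel. Then $d\ip{b_j}\zeta=0$. Also $x_j\ip{b_j}\zeta=0$, because $\sum_lx_lb_l=0$. Therefore
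\begin{equation}\label{eq:last}
\ip{b_j}{g\zeta}=0.
\end{equation}

It remains to take a union bound. Fix $j$ and condition on a nonsingular $M_j$ satisfying \eqref{eq:torus}. By Lemma~\ref{lem:div} and \eqref{eq:gcd}, there are at most $e^{o(n)}$ possible pairs $(d,g)$. For each of them select a single element $\zeta$ of order $d$ in the kernel of $M_j$, if one exists. The point $g\zeta$ lies in this kernel and has order $d/g\ge D_0/G_0$. As $b_j$ is independent of $M_j$, the conditional probability of \eqref{eq:last} is at most
\[
\rho(g\zeta)\le n^C\big(G_0/D_0+q^{-(1-\epsilon)(n-1)}\big)=q^{-(1-\epsilon)n+o(n)}.
\]
Summing over $j$, $d$ and $g$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sing}}

\begin{proof}[Proof of Theorem~\ref{thm:sing}]
Choose $s_0$ so that $C_1/\sqrt{s_0}\le q^{-2}/2$. Then choose a prime
\[
\ell>\max\big(2q^2,\ \Delta,\ (a_*s_0)^{s_0}\big).
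\]
Fix $0<\epsilon<1/2$, and let $E$ be the event in the theorem.

We first exclude sparse kernel vectors modulo $\ell$. Minors of order at most $s_0$ have absolute value less than $\ell$. So on $E$ every $s_0$ rows and every $s_0$ columns remain independent modulo $\ell$. If $z\in(\Z/\ell\Z)^n$ has more than $s_0$ nonzero entries, then $\rho(z/\ell)\le q^{-2}$ by Lemma~\ref{lem:LO}, and hence $\PP\{Az\equiv0\}\le q^{-2n}$. Only $e^{o(n)}$ vectors $z$ have at most $n^{0.9}$ nonzero entries. Thus, after removing from $E$ an event of probability at most $q^{-2n+o(n)}$, every primitive kernel vector of $A$ or $A^\tp$ has more than $n^{0.9}$ entries not divisible by $\ell$.

By Theorem~\ref{thm:integer}, applied to $A$ and $A^\tp$, it now suffices to bound the probability of the following event $E'$: the matrix $A$ is singular, and every primitive kernel vector $x$ of $A$ or $A^\tp$ satisfies
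\begin{equation}\label{eq:poor}
\rho_\Z(x)\le\rho_0:=Cq^{-(1-\epsilon)n}.
\end{equation}

Suppose first that $E'$ occurs and $\rank A\le n-2$. Then two of the rows lie in the span of the other $n-2$ rows, and those $n-2$ rows have a kernel vector satisfying \eqref{eq:poor}. Fix the positions of the two rows, expose the others, and select one such kernel vector. Both remaining rows must be orthogonal to it. Hence this case has probability at most $n^2\rho_0^2$.

Suppose next that $E'$ occurs and $\rank A=n-1$. Let $x$ and $y$ be primitive with $Ax=0$ and $A^\tp y=0$. The sum $\ip wy$ takes at most $2a_*n\|y\|_\infty+1$ values, so \eqref{eq:poor} implies $\|y\|_\infty\ge q^{(1-2\epsilon)n}$. Choose $i$ with $|y_i|=\|y\|_\infty$. Let $a_i^\tp$ be the $i$th row of $A$, and let $B$ consist of the other rows. Since $y_i\ne0$, the matrix $B$ has rank $n-1$, and its kernel is spanned by $x$. Dividing $A^\tp y=0$ by $y_i$ gives
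\[
B^\tp\big(y_l/y_i\big)_{l\ne i}=-a_i\in\Z^n.
\]
Since $y$ is primitive, the point $(y_l/y_i)_{l\ne i}$ has order exactly $|y_i|$ in $\TT^{n-1}$. Thus $B$ belongs to the event of Theorem~\ref{thm:torsion} with $2\epsilon$ in place of $\epsilon$.

For fixed $i$, this event and the condition \eqref{eq:poor} on the kernel vector $x$ of $B$ depend only on $B$. Given such a matrix $B$, the independent row $a_i$ is orthogonal to $x$ with probability at most $\rho_0$. Combining the two cases, we obtain
\[
\PP(E')\le n^2\rho_0^2+n\,q^{-(1-2\epsilon)n+o(n)}\rho_0\le q^{-(2-3\epsilon)n+o(n)}.
\]
Since $\epsilon$ is arbitrary and $s_0$ does not depend on it, the theorem follows.
\end{proof}

\section{Random Matrices under Arbitrary Erasure of Rows}\label{sec:erase}

We call a nonzero integer vector \emph{short} if it has at most $s_0$ nonzero entries, each of absolute value at most $(a_*s_0)^{s_0}$. Suppose that some $s_0$ columns of a matrix with entries in $\cS$ are linearly dependent. Cramer's rule, applied to a minimal dependent subset, then gives a short kernel vector. There are $O(n^{s_0})$ short vectors in $\Z^n$.

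\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) A fixed nonzero vector is orthogonal to a random row with probability at most $1/q$. Since $n-m/q\ge\delta n/q$, Hoeffding's inequality shows that it is orthogonal to at least $n$ rows of $A$ with probability at most $\exp(-2\delta^2n/q^3)$. Also, a fixed nonzero $z\in\Z^m$ satisfies $A^\tp z=0$ with probability at most $q^{-n}$. We sum these bounds over the short vectors in $\Z^n$ and in $\Z^m$, respectively. It follows that, with probability at least $1-e^{-cn}$, in all the matrices $A_T$ with $|T|=n$ every $s_0$ rows and every $s_0$ columns are linearly independent.

By Theorem~\ref{thm:sing}, property \eqref{eq:spark} therefore fails with probability at most
\[
e^{-cn}+\binom mnq^{-2n+o(n)}.
\]
If $q=2$, then $\binom mn\le2^m\le2^{(2-\delta)n}$. If $q\ge3$, then $\binom mn\le(eq)^n\le(e/3)^nq^{2n}$. In both cases the bound is exponentially small.

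(ii) In each row, at least $n^2/q-n$ ordered pairs of distinct positions carry equal entries, by the Cauchy--Schwarz inequality. Averaging over the $n(n-1)$ ordered pairs, we find two columns that agree in at least
\begin{equation}\label{eq:plotkin}
\frac{m(n-q)}{q(n-1)}
\end{equation}
rows. Under our assumption this number exceeds $n-1$. So some $A_T$ with $|T|=n$ has two equal columns.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:norm}}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
If $\beta>1-1/q$ and $n$ is large, then \eqref{eq:plotkin} exceeds $(1-\beta)m$. This proves the last assertion.

Let $\beta<1-1/q$, and decrease $\delta$ so that $1-\beta\ge1/q+2\delta$. Since the entries are bounded and centered, $\|A\|\le C_2\sqrt m$ with probability at least $1-e^{-m}$ for a suitable constant $C_2$ (see \cite[Section~2]{RV}). This gives $\omega=C_2^2$. We use this event in the approximation steps below, where $T$ denotes any set with $|T^c|\le\beta m$.

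There exists $\eta_0>0$ such that $\PP\{|\ip wx|\le\eta_0\}\le1/q$ for all unit vectors $x$. Indeed, if $\|x\|_\infty>2\eta_0$, condition on all entries of $w$ except the one at a largest coordinate of $x$. Otherwise the Berry--Esseen theorem bounds the probability by $C\eta_0$. By Hoeffding's inequality, for a fixed unit vector $x$, with probability at least $1-e^{-2\delta^2m}$ at most $(1/q+\delta)m$ entries of $Ax$ lie in $[-\eta_0,\eta_0]$. In that case $\|A_Tx\|\ge\eta_0\sqrt{\delta m}$ for every $T$.

For $0<\kappa<1/2$, the $\kappa m$-sparse unit vectors have a $\kappa$-net of size at most $(3e/\kappa^2)^{\kappa m}$. Fix $\kappa$ so small that this size is at most $e^{\delta^2m}$ and $3\kappa C_2\le\eta_0\sqrt\delta/2$. A unit vector within distance $\kappa$ of a $\kappa m$-sparse vector is within distance $3\kappa$ of the net. Hence, except with probability $e^{-\delta^2m}$, all such vectors satisfy $\|A_Tx\|\ge\eta_0\sqrt{\delta m}/2$ for every $T$.

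Let $Y$ be the set of the remaining unit vectors. For $x\in Y$, the coordinates with $|x_j|\le(\kappa m)^{-1/2}$ have Euclidean norm at least $\kappa$. Conditioning on the other entries of $w$ and using the Berry--Esseen theorem, we get
\[
\PP\{|\ip wx|\le t\}\le C(t+m^{-1/2})\qquad\text{for all }t>0.
\]
Fix $0<\eta<1$, assume $m\ge\eta^{-2}$, and take an $\eta$-net inside $Y$ of size at most $(3/\eta)^n$. If $\|A_Tx\|\le\eta\sqrt m$ for some $x\in Y$ and some $T$, then $\|A_Tx'\|\le(C_2+1)\eta\sqrt m$ for a point $x'$ of the net. So at least $(1-\beta-\delta/2)m$ entries of $Ax'$ have absolute value at most $(C_2+1)\eta\sqrt{2/\delta}$. The probability that this happens for some point of the net is at most
\[
(3/\eta)^{(1-\beta-\delta)m}\,2^m\,(C\eta)^{(1-\beta-\delta/2)m}\le(C\eta^{\delta/2})^m,
\]
with $C$ independent of $\eta$. For small $\eta$ this is at most $e^{-m}$. We obtain \eqref{eq:norm} with $\theta=\min(\eta^2,\delta\eta_0^2/4)$.
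\end{proof}

\section{Proofs of Corollaries}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:bern}]
By Theorem~\ref{thm:sing}, the probability that $A$ is singular differs by at most $4^{-n+o(n)}$ from the probability that $A$ or $A^\tp$ has a short kernel vector.

A kernel vector with one nonzero entry is impossible. One with two nonzero entries exists exactly when two columns or two rows are equal or opposite. This is a union of $4\binom n2=2n(n-1)$ events, each of probability $2^{-n}$. Two distinct column events, or two distinct row events, occur together with probability at most $4^{-n}$. A column event and a row event occur together with probability at most $2^{-n}2^{-(n-2)}$, as one sees by exposing the two rows first. By the Bonferroni inequalities, the union has probability $2n(n-1)2^{-n}+O(n^44^{-n})$.

If $z$ has $s$ nonzero entries, the inequality of Erd\H{o}s \cite{Erd} states that
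\[
\PP\{\ip wz=0\}\le2^{-s}\binom s{\lfloor s/2\rfloor}.
\]
The right-hand side equals $3/8$ for $s=3,4$ and is at most $5/16$ for $s\ge5$. Hence the remaining short vectors contribute $O(n^4(3/8)^n)+O(n^{s_0}(5/16)^n)$. This proves the corollary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rec}]
(i) For $m\ge2s$, a $2s\times m$ matrix is injective on the $s$-sparse vectors if and only if every $2s$ of its columns are linearly independent. This means that its transpose satisfies \eqref{eq:spark} with $n=2s$. The claim now follows from the two parts of Theorem~\ref{thm:main}.

(ii) Since $2n-1\le(q-1)n$, Theorem~\ref{thm:main} shows that \eqref{eq:spark} holds with probability at least $1-e^{-cn}$. Suppose that it holds and that the entries of $Ax$ and $Ax'$ have the same absolute values. Each of the $2n-1$ rows is orthogonal to $x-x'$ or to $x+x'$. So one of these two vectors is orthogonal to $n$ rows, and it vanishes by \eqref{eq:spark}.
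\end{proof}

\end{document}
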